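# Smooth estimation of mean residual life up to the largest observation

Claude

*Autonomous unpublished manuscript*

**Abstract:** The product-limit estimator of the mean residual life function $m$ vanishes at the largest observation, so its relative error over the range of the data never tends to zero. We ask whether the Poisson smoothing of Chaubey and Sen (2008), designed for the left boundary, can repair this defect at the right one. We give necessary and sufficient conditions on the smoothing parameter for uniform relative consistency up to the largest observation. The parameter may depend on the data in any way, and no tail regularity is assumed of the lifetime or censoring distribution. The conditions can be met only if the lifetime distribution is in the Gumbel domain of attraction and $m(t)=o(\sqrt t)$. Whether they can be met does not depend on the censoring. For Weibull lifetimes they can be met exactly when the shape parameter exceeds $1/2$. An explicit data-driven choice attains the minimax rate $\log\log n/\log n$ over a class of increasing hazard rates.

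## 1. Introduction

Consider a lifetime $T$ with distribution function $F$, survival function $S=1-F$ and finite mean. Its mean residual life (MRL) function is

$$m(t)=\frac{W(t)}{S(t)},\qquad W(t)=\int_t^\infty S(u)\,du. \tag{1.1}$$

Under random censoring one sees $Z_i=\min(T_i,C_i)$ and $I(T_i\le C_i)$ for $i\le n$, where the $T_i\sim F$ and $C_i\sim G$ are all independent. Let $Z_{n:n}=\max_i Z_i$, and let $S_n$ be the Kaplan–Meier estimator, set to zero beyond $Z_{n:n}$. Substituting $S_n$ in (1.1) gives the usual estimator $m_n$.

For complete data, Yang [18] proved uniform consistency of $m_n$ on fixed intervals. Hall and Wellner [13] treated growing intervals, which still leave an increasing number of observations to their right. Csörgő and Zitikis [6] reached the whole half-line by using weight functions, and showed that weights cannot in general be avoided. The difficulty is plain from the inequality $m_n(t)\le Z_{n:n}-t$. For censored data, see Gill [11] and Dobler [8]. At high thresholds, Moriyama [16] compares kernel and extreme value estimators of $m$ pointwise, and Bladt and Rodionov [2] study Kaplan–Meier integrals under a domain of attraction assumption.

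Chaubey and A. Sen [3], extending Chaubey and P. K. Sen [4], smoothed $S_n$ with Poisson weights of intensity $\lambda_n$, in order to avoid the bias of kernel methods at the origin. They studied the resulting estimator $\tilde m_n$ on compact intervals and at fixed points. Later work on these weights, such as Hanebeck and Klar [14] and Lyu, Ouimet and Feng [15], concerns absolute errors for the distribution function.

Unlike $m_n$, the estimator $\tilde m_n$ is positive everywhere. It is therefore natural to ask when

$$D_n=\sup_{0\le t\le Z_{n:n}}\left|\frac{\tilde m_n(t)}{m(t)}-1\right|\to0\quad\text{in probability}. \tag{1.2}$$

Here there is no weight function and no part of the sample range is left out. We have not found this question in the literature, and the aim of this paper is to answer it. For exponential lifetimes, for example, (1.2) holds if and only if $\lambda_n\to\infty$ and $\lambda_n/Z_{n:n}\to0$ in probability, however heavy the censoring. For lognormal lifetimes it holds for no $\lambda_n$. The dividing tail is $\exp(-\sqrt t)$. The same tail is known to be critical for a Poisson or renewal process sampled at an independent random time (Asmussen, Klüppelberg and Sigman [1], Foss and Korshunov [10]), because of the same competition between $m(t)$ and fluctuations of order $\sqrt t$.

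Section 2 describes the estimator and reduces the problem to a deterministic one. Section 3 contains the characterization of (1.2) and the minimax result.

## 2. The smooth estimator and the largest observation

Our only standing assumption is the following.

(A) $F$ is continuous with $F(0)=0$ and finite mean, and $F(t)<1$, $G(t)<1$ for all $t$.

The censoring times take values in $(0,\infty]$, so complete data are included. We write

$$r=1/m,\qquad R(x,t)=\int_x^t r(u)\,du=\log\frac{W(x)}{W(t)},$$

and note that $S=rW$. Let $N_\mu$ be a Poisson variable with mean $\mu$, and put $p_k(\mu)=P(N_\mu=k)$. The estimator of [3] is

$$\tilde m_n(t)=\frac{\int_t^\infty\tilde S_n(u)\,du}{\tilde S_n(t)},\qquad \tilde S_n(t)=\sum_{k\ge0}p_k(\lambda_nt)S_n(k/\lambda_n). \tag{2.1}$$

We allow $\lambda_n$ to be any positive random variable.

Let $(A,z,\lambda)$ denote a realized value of $(S_n,Z_{n:n},\lambda_n)$. Let $\tilde m$, $\tilde r=1/\tilde m$ and $D$ be the corresponding values of $\tilde m_n$, $1/\tilde m_n$ and $D_n$. Put

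$$B(x)=\frac1\lambda\sum_{j\ge0}A(x+j/\lambda),\qquad V(t)=\sum_{k\ge0}p_k(\lambda t)B(k/\lambda).$$

The function $B$ is nonincreasing, vanishes beyond $z$, and satisfies

$$\int_x^\infty A\le B(x)\le\int_x^\infty A+\frac{A(x)}\lambda. \tag{2.2}$$

Since $\int_t^\infty p_k(\lambda u)du=\lambda^{-1}\sum_{i\le k}p_i(\lambda t)$, the numerator in (2.1) is $V(t)$, and $\tilde r=-V'/V$. Define a law $P_t$ by $P_t(X=k/\lambda)=p_k(\lambda t)B(k/\lambda)/V(t)$. Differentiating $V$ gives

$$\psi(t):=E_tX=t-\frac{t\,\tilde r(t)}{\lambda}. \tag{2.3}$$

The laws $P_t$ form an exponential family in $\log t$, so they increase stochastically with $t$. Hence $\psi$ is nondecreasing. Also $0\le\psi\le z$ and $\tilde r\le\lambda$.

**Remark 2.1.** We have $\tilde r(t)=E_t[A(X)/B(X)]$, an average of a discretized version of $1/m_n$. By (2.3), this average is centred not at $t$ but at a distance $t/(\lambda\tilde m(t))$ to its left. This lag can carry the estimator away from the unreliable last observations.

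The first proposition controls $S_n$ with no reference to $G$. It is a weighted form of the ratio bounds of Gill [11] and Zhou [19] (see also Csörgő [7]), and is proved by Gill's martingale method.

**Proposition 2.1.** *For every $\epsilon>0$ there is $M$, not depending on $n$, $F$ or $G$, such that with probability at least $1-\epsilon$ the pair $(A,z)=(S_n,Z_{n:n})$ satisfies*

$$\left|\log\frac{A(x)}{S(x)}\right|\le M\left(\frac{S(z)}{S(x)}\right)^{1/3},\qquad 0\le x<z. \tag{2.4}$$

*Proof.* Let $\bar H(x)=P(Z_1\ge x)$ and $Y_n(x)=\#\{i:Z_i\ge x\}$. Represent the $Z_i$ by independent uniform variables $U_i$, so that $Z_i\ge x$ if and only if $U_i\le\bar H(x)$. Put $U_{n+1:n}=1$ and $\kappa_n=\max_{i\le n}U_{i+1:n}/(iU_{1:n})$. The sequence $\kappa_n$ is tight, by the representation of uniform order statistics through exponential sums and the strong law. If $x\le z$ and $Y_n(x)=i$, then $S(x)/S(z)\le\bar H(x)/\bar H(z)\le U_{i+1:n}/U_{1:n}$. Thus

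$$1/Y_n(x)\le\kappa_nS(z)/S(x),\qquad x\le z. \tag{2.5}$$

Let $\Lambda=-\log S$, and let $\Lambda_n$ be the Nelson–Aalen estimator. Stopped at $z$, the process $\Lambda_n-\Lambda$ is a locally square integrable martingale with continuous predictable variation $Q(x)=\int_0^{x\wedge z}d\Lambda/Y_n$. By (2.5), $Q(x)\le\kappa_nS(z)/S(x)$ for $x\le z$. Stopping when $Q$ exceeds $q$ and applying Doob's inequality gives $P(\sup_{x\le z,\,Q(x)\le q}|\Lambda_n-\Lambda|>y)\le q/y^2$.

Take $q=\kappa2^{-i}$ and $y=M_12^{-(i+1)/3}$, and sum over $i\ge0$. Outside an event of probability $P(\kappa_n>\kappa)+O(\kappa/M_1^2)$, we get $\kappa_n\le\kappa$ and $|\Lambda_n(x)-\Lambda(x)|\le M_1(S(z)/S(x))^{1/3}$ on $[0,z]$.

Finally, the failures up to a time $x<z$ have distinct risk set sizes, each at least $j_0=\max(2,Y_n(x))$. Therefore

$$0\le-\log A(x)-\Lambda_n(x)\le\sum_{j\ge j_0}\frac1{2j(j-1)}\le\frac1{Y_n(x)},$$

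and (2.5) completes the proof. □

Call a sequence of realized triples $(A,z,\lambda)$ *regular* if $z\to\infty$ and (2.4) holds with a single $M$. We usually suppress the index of the sequence. Inequalities are asserted from some index onward, and $C$ denotes constants that may depend on $M$.

**Proposition 2.2.** *Let $\xi,\xi'$ be nonnegative measurable functions of a triple, and suppose that $\xi(S_n,Z_{n:n},\lambda_n)\to0$ in probability.*

*(a) If $\xi'\to0$ along every regular sequence on which $\xi\to0$, then $\xi'(S_n,Z_{n:n},\lambda_n)\to0$ in probability.*

*(b) If $t_j<t_j'$, $t_j\to\infty$ and $\theta=\limsup S(t_j')/S(t_j)<1$, there is a regular sequence with $\xi\to0$ and $t_j<z_j\le t_j'$ for all large $j$.*

*Proof.* Take any events, for sample sizes $n_j\to\infty$, whose probabilities stay bounded away from zero. By Proposition 2.1, and because $Z_{n:n}\to\infty$, we can pick one outcome from each so as to form a regular sequence with $\xi\to0$.

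If (a) failed, the events $\{\xi'>\epsilon\}$ would give a contradiction. For (b), take $n_j=\lceil1/P(Z_1>t_j)\rceil$. Since $P(Z_1>t_j')/P(Z_1>t_j)\le S(t_j')/S(t_j)$, the event $\{t_j<Z_{n_j:n_j}\le t_j'\}$ has probability at least $e^{-\theta}-e^{-1}+o(1)$. □

## 3. Asymptotic properties of $\tilde m_n(\cdot)$ on the range of the data

We characterize (1.2) in Theorem 3.1 and obtain the rate of convergence in Theorem 3.2. For a given $\lambda$, put

$$\sigma(t)=\sqrt{t/\lambda},\qquad s(t)=\sigma^2(t)r(t),\qquad K(t)=\frac{s(t)}{m(t)}=\frac{t}{\lambda m^2(t)},$$

$$\omega(t)=\sup\left\{\left|\frac{r(x)}{r(t)}-1\right|:\ (t-s(t))^+\le x\le t\right\}.$$

Thus $s(t)$ is the lag of Remark 2.1, $K(t)$ is the lag measured in mean residual lives, and $\omega(t)$ is the relative change of $r$ over one lag.

The function $m$ is called *self-neglecting* if $m(t)=o(t)$ and $m(t+um(t))/m(t)\to1$ as $t\to\infty$, locally uniformly in $u\in\mathbf R$. Under (A), this is equivalent to $F$ belonging to the Gumbel domain of attraction (see [12], Section 1.2).

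**Theorem 3.1.** *Assume (A), and let $\lambda=\lambda_n$ be arbitrary positive random variables. Then $D_n\to0$ in probability if and only if the following three conditions hold in probability:*

(C.1) $\lambda_n\min_{t\le Z_{n:n}}m(t)\to\infty$;

(C.2) $\sup_{t\le Z_{n:n}}\omega(t)\to0$;

(C.3) $\lambda_nm^2(Z_{n:n})/Z_{n:n}\to0$.

*In that case $m$ is self-neglecting, $m(t)=o(\sqrt t)$, and*

$$\sup_{t>0}\left|\tilde m_n(t)\max\left\{\frac1{m(t\wedge Z_{n:n})},\ \lambda_n\Big(1-\frac{Z_{n:n}}t\Big)\right\}-1\right|\to0\quad\text{in probability}. \tag{3.1}$$

Define

$$\eta=\sup_{t\le z}\max\{r(t)/\lambda,\ \omega(t)\},\qquad J(z,\lambda)=\eta+1/K(z).$$

Together, the three conditions say that $J(Z_{n:n},\lambda_n)\to0$ in probability.

Call a regular sequence *consistent* if $D\to0$ along it, and put $\Delta(t)=\log(V(t)/W(t))$. The theorem rests on five lemmas. The first two give sufficiency, and the other three are needed for necessity.

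**Lemma 3.1.** *If $\lambda_nm(Z_{n:n})\to\infty$, $K(Z_{n:n})\to\infty$ and $\omega(Z_{n:n})\to0$ in probability, then $m$ is self-neglecting. Under (C.1)–(C.3) we also have $\inf_\lambda J(t,\lambda)\to0$ as $t\to\infty$, and $m(t)=o(\sqrt t)$.*

**Lemma 3.2.** *If $m$ is self-neglecting, the supremum in (3.1) tends to zero along every regular sequence with $J(z,\lambda)\to0$.*

**Lemma 3.3.** *Along a consistent sequence, $\max_{[0,z]}r=o(\lambda)$ and $m(z)\le3\sigma(z)$. Moreover,*

$$R(t-u\sigma(t),t)\le C+3\Delta^+(t)+u^2/3,\qquad 1\le t\le z,\quad 0\le u\le t/\sigma(t). \tag{3.2}$$

**Lemma 3.4.** *Along a consistent sequence, let $t\in[1,z]$ be points with $\Delta(t)\to\infty$. Then $K(t)\to\infty$ and $\omega(t)\to0$.*

**Lemma 3.5.** *Suppose that $\Delta(z)$ is bounded above along a consistent sequence, and write $\sigma=\sigma(z)$. Then, along a subsequence, $\sigma r(z+u\sigma)\to\rho(u)$ locally uniformly in $u\le0$. Here $\rho$ is a positive real analytic function on $\mathbf R$ with $\rho(u)-u\to0$ as $u\to+\infty$.*

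*Proof of Theorem 3.1.* Under (C.1)–(C.3), Lemmas 3.1 and 3.2 and Proposition 2.2(a) give all the stated conclusions, since (3.1) contains (1.2).

Conversely, let $D_n\to0$ in probability. We claim that $\Delta(z)\to\infty$ along every consistent sequence. The idea is that otherwise $m$ would reveal where the sample ends, and two samples ending at different places cannot both be revealed by it.

If the claim fails, take a sequence as in Lemma 3.5. For $u\le0$,

$$\frac{S(z+u\sigma)}{S(z)}\to\frac{\rho(u)}{\rho(0)}\exp\Big(-\int_0^u\rho\Big).$$

The right side is analytic on $\mathbf R$ and tends to zero at $+\infty$, so it is not constant. Being nonincreasing on $(-\infty,0]$, it is strictly decreasing there. Proposition 2.2(b) now supplies a second consistent sequence $(A',z',\lambda')$ with $z-2\sigma<z'\le z-\sigma$. Passing to a subsequence, we may assume that $(z'-z)/\sigma\to u_0\in[-2,-1]$, and that either Lemma 3.4 or Lemma 3.5 applies to the second sequence at $z'$. Note that $m(z')\sim\sigma/\rho(u_0)$.

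In the first case $r/r(z')\to1$ on $[z'-m(z'),z']$. Then $\rho$ is constant on an interval, hence on $\mathbf R$, which is impossible.

In the second case let $\rho_1$ be the new limit function. Then $\sqrt{z'/\lambda'}/\sigma\to c=\rho_1(0)/\rho(u_0)$, and $\rho_1(u)=c\rho(u_0+cu)$ for $u\le0$. By analyticity this identity holds for all $u$. Letting $u\to+\infty$ gives $c=1$ and $u_0=0$, a contradiction. The claim is proved.

Lemmas 3.3 and 3.4 and Proposition 2.2(a) now give (C.1), (C.3) and $\omega(Z_{n:n})\to0$. By Lemma 3.1, $m$ is self-neglecting.

For (C.2), it suffices to show that $\omega(t)\to0$ for arbitrary points $t\le z$ along a consistent sequence. By passing to subsequences we need only consider three cases. If $t$ is bounded, then $s(t)\to0$ and continuity of $r$ suffices. If $t\to\infty$ and $K(t)$ is bounded, self-neglect suffices. If $t\to\infty$ and $K(t)\to\infty$, then $\sigma(t)/m(t)\to\infty$, so self-neglect gives $R(t-\sigma(t),t)\to\infty$. Then $\Delta(t)\to\infty$ by (3.2), and Lemma 3.4 applies. □

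*Proof of Lemma 3.1.* Fix $k>0$ and a sequence $t\to\infty$. By Proposition 2.2(b) there is a regular sequence with $e^{-k-2}\le S(z)/S(t)\le e^{-k-1}$, along which $s(z)/z$, $1/K(z)$ and $\omega(z)$ tend to zero. Thus $m(z)=o(z)$ and, locally uniformly in $u\ge0$,

$$r(z-um(z))/r(z)\to1,\qquad S(z-um(z))/S(z)\to e^u.$$

The limit points of $(z-t)/m(z)$ therefore lie in $[k+1,k+2]$. Hence $t\sim z$, and $m(t+um(t))\sim m(z)\sim m(t)$ uniformly in $|u|\le k$. This is self-neglect.

Under (C.1)–(C.3) we can also arrange that $J(z,\lambda)\to0$. As $t\le z$ and $K(t)\sim K(z)$, we get $J(t,\lambda)\to0$. Finally, $m^2(t)/t=1/(\lambda K(t))\le m(0)J^2(t,\lambda)$. □

*Proof of Lemma 3.2.* Replace $S$ on $[z,\infty)$ by $S(z)e^{-r(z)(x-z)}$. This leaves $W$ and $r$ unchanged on $[0,z]$ and makes $r$ constant afterwards. It does not affect (2.4) or $\tilde m$. Now $r\le\eta\lambda$, $\omega\le\eta$ and $A\le e^MS$ on the whole half-line. Self-neglect and continuity give the following property, which survives the replacement:

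(U) For each $\epsilon>0$ there is $\gamma\in(0,1)$ such that $|r(x)/r(t)-1|\le\epsilon$ whenever $x,t\ge0$ and $|x-t|\le\gamma m(t)$.

We first show that

$$\sigma^2(t)|r(x)-r(t)|\le4\eta\,(s(t)+|x-t|),\qquad x\ge0,\ t>0. \tag{3.3}$$

Given $0<x<y$, move down from $y$ by steps $y_{i+1}=y_i-s(y_i)$, shortening the last step so that it ends at $x$. A full step changes $r$ by at most $\eta r(y_i)\le\eta\lambda(y_i-y_{i+1})/x$. The last step changes it by at most $2\eta r(x)$. So $|r(y)-r(x)|\le2\eta r(x)+\eta\lambda(y-x)/x$. For $\eta\le1/4$ this yields (3.3) when $x\ge t/2$. When $x<t/2$, use $|r(x)-r(t)|\le\eta\lambda$.

Let $P_t^*(X=k/\lambda)$ be proportional to $p_k(\lambda t)W(k/\lambda)$, and put $\bar r(x)=\lambda\{1-W(x+1/\lambda)/W(x)\}$. By (U) and $r\le\eta\lambda$, we have $\bar r/r\to1$ uniformly. Write $\sigma=\sigma(t)$ and $s=s(t)$. The Stein–Chen relation $kp_k(\mu)=\mu p_{k-1}(\mu)$ (see [5]) gives

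$$E_t^*[Xf(X)]=E_t^*\big[(t-\sigma^2\bar r(X))f(X+1/\lambda)\big]. \tag{3.4}$$

Take $f(x)=x-t+s$ and put $U=f(X)$. Using (3.3) we obtain, uniformly in $t$,

$$E_t^*U^2\le\sigma^2-\sigma^2E_t^*[(\bar r(X)-r(t))U]\le\sigma^2+o(1)E_t^*[(s+|U|)|U|].$$

Consequently

$$E_t^*(X-t)^2\le C(\sigma+s)^2. \tag{3.5}$$

It follows that

$$E_t^*\big[|X-t|;\,|X-t|>\gamma m(t)\big]\le C\min\Big\{\sigma+s,\frac{(\sigma+s)^2}{\gamma m(t)}\Big\}\le\frac{Cs}\gamma.$$

By (U) and (3.3), $E_t^*|r(X)/r(t)-1|\le\epsilon+C\eta/\gamma$. Together with (3.4) for $f=1$, this gives

$$E_t^*r(X)\sim r(t),\qquad E_t^*X=t-(1+o(1))s(t),\qquad\text{uniformly in }t>0. \tag{3.6}$$

We next show that the end of the sample receives little weight. From now on let $s=s(z)$ and $K=K(z)=\lambda s^2/z$. Fix $0<\delta\le1/4$ and put

$$t_0=z+(1-4\delta)s,\qquad x_0=z-\delta s,\qquad x_1=z-2\delta s,\qquad\tau=e^{-\delta^2K}.$$

The laws $P_t^*$ form an exponential family in $\log t$. With $\theta=2\delta s/z\to0$, Chernoff's bound and (3.6) give

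$$\log P_{t_0}^*(X>x_1)\le\lambda\int_0^\theta(E^*_{t_0e^v}X-x_1)\,dv=\lambda\int_0^\theta(vz-2\delta s+o(s))\,dv=-(2\delta^2+o(1))K.$$

Since $r\sim r(z)$ on $[x_1,\infty)$, we have at $t=t_0$

$$P_t^*(X>x_1)\le\tau,\qquad E_t^*[r(X);X>x_1]\le\tau E_t^*r(X).$$

Both bounds extend to all $t\le t_0$, because $P_t^*$ and its $r$-weighted version increase stochastically with $t$.

Both $S(z)/S(x_0)$ and $W(x_0)/W(x_1)$ equal $e^{-(\delta+o(1))K}$. By (2.4) and (2.2), $A/S=1+O(\tau)$ on $[0,x_0]$ and $B/W=1+O(\tau+\eta)$ on $[0,x_1]$. These two ratios are bounded everywhere. Therefore, uniformly in $0<t\le t_0$,

$$\tilde r(t)=\frac{E_t^*[r(X)A(X)/S(X)]}{E_t^*[B(X)/W(X)]}=(1+O(\tau+\eta))\,E_t^*r(X)\sim r(t). \tag{3.7}$$

For such $t$ the maximum in (3.1) equals $r(t)$.

For $t\ge t_0$, (2.3) and (3.7) give $z-5\delta s\le\psi(t_0)\le\psi(t)\le z$. For small $\delta$ this shows that $\tilde r(t)=(1+O(\delta))\lambda(1-z/t)$. In this range we also have $\lambda(1-z/t)\ge(1-5\delta)r(z)$. Letting $\delta\downarrow0$ finishes the proof. □

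The remaining proofs use two standard Poisson estimates. For every $\epsilon>0$ there are $a\in(0,1/10)$ and $C$ such that

$$C^{-1}e^{-(1+\epsilon)u^2/2}\le P(N_\mu\le\mu-u\sqrt\mu)\le e^{-u^2/2}. \tag{3.8}$$

The upper bound is Chernoff's, and holds for all $u\ge0$. The lower bound holds for $\mu\ge C$ and $0\le u\le a\sqrt\mu$. It follows from Stirling's formula on summing $p_k(\mu)$ over $\mu-(u+1)\sqrt\mu\le k\le\mu-u\sqrt\mu$.

*Proof of Lemma 3.3.* Since $\tilde r\le\lambda$, consistency gives $r\le2\lambda$ on $[0,z]$. In particular $\lambda$ is bounded away from zero. If $\lambda\to\lambda_0<\infty$ along a subsequence, then (2.4) and Fatou's lemma give

$$\liminf\tilde m(0)\ge\lambda_0^{-1}\sum_kS(k/\lambda_0)>m(0).$$

Hence $\lambda\to\infty$. By (2.2) and (2.4),

$$e^{-M}(W(x)-W(z))\le B(x)\le CW(x),\qquad x\ge0. \tag{3.9}$$

As $B$ is nonincreasing, $X$ under $P_z$ is stochastically smaller than $N_{\lambda z}/\lambda$. So (2.3) gives

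$$\sigma^2(z)\tilde r(z)=E_z(z-X)^+\ge E(z-N_{\lambda z}/\lambda)^+\sim\sigma(z)/\sqrt{2\pi}.$$

Thus $m(z)\le3\sigma(z)=o(z)$.

Now let $t$ maximize $r$ on $[0,z]$, and suppose that $r(t)/\lambda\to c\in(0,1]$ along a subsequence. Then $t\to\infty$, and $\psi(t)/t\to1-c$ by (2.3). Choose $1-c<a_1<a_2<e^{-c}$. Put $k_0=\lfloor a_2\lambda t\rfloor$ and $w_k=p_k(\lambda t)W(k/\lambda)$. There is a fixed $q>1$ such that

$$w_k/w_{k-1}\ge(\lambda t/k)e^{-r(t)/\lambda}\ge q,\qquad1\le k\le k_0.$$

At $x=k_0/\lambda$ we have $z-x\ge m(z)$, so $W(x)-W(z)\ge(z-x)S(z)\ge W(z)$. By (3.9), $B(x)\ge W(x)/C$. It follows that $P_t(X\le a_1t)\le C\sum_{k\le a_1\lambda t}q^{k-k_0}\to0$. Hence $\liminf\psi(t)/t\ge a_1$, a contradiction. So $\max_{[0,z]}r=o(\lambda)$.

It remains to prove (3.2). Let $x\le t\le z$. From $V(t)\ge B(x)P(N_{\lambda t}\le\lambda x)$ and (3.9),

$$R(x,t)\le C+\Delta^+(t)-\log P(N_{\lambda t}\le\lambda x). \tag{3.10}$$

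Also $\Delta'=r-\tilde r$, so consistency gives, uniformly in $x$ and $t$,

$$|\Delta(t)-\Delta(x)|\le o(1)R(x,t). \tag{3.11}$$

Let $t\ge1$ and $x=t-u\sigma(t)$, and take $a$ from (3.8) with $\epsilon=0.1$. If $t-x>at$, then $u^2>a^2\lambda t$ while $R(x,t)=o(\lambda t)$, so (3.2) holds. Otherwise let $y=(x+t)/2$ and apply (3.10) to each half:

$$R(y,t)\le C+\Delta^+(t)+1.1u^2/8,\qquad R(x,y)\le C+\Delta^+(y)+1.21u^2/8.$$

By (3.11), $\Delta^+(y)\le\Delta^+(t)+o(1)R(y,t)$. Adding the two bounds gives (3.2). □

*Proof of Lemma 3.4.* Write $\Delta_0=\Delta(t)$, $\sigma=\sigma(t)$ and $d=\sigma\sqrt{2\Delta_0}$. Since $V(t)\le B(0)\le CW(0)$, we have $\Delta_0\le C+R(0,t)=o(\lambda t)$. Hence $d=o(t)$. Restoring the index $j$ of the sequence, define for $0\le u\le t/d$

$$\Phi_j(u)=\frac{R(t-ud,t)}{2\Delta_0},\qquad f_j(u)=\frac{t-\psi(t-ud)}d,$$

and continue $\Phi_j$ as a constant. Both functions are nondecreasing, and $\Phi_j(u)\le2+u^2/3$ by (3.2). By (3.11), (2.3) and consistency, locally uniformly in $u\ge0$,

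$$\Delta(t-ud)\sim\Delta_0,\qquad f_j(u)-u\sim\frac{\sigma^2r(t-ud)}d=\Phi_j'(u). \tag{3.12}$$

The monotone functions $f_j$ thus have locally bounded integrals, so they are locally bounded. By Helly's theorem, any subsequence has a further one along which $\Phi_j$ converges locally uniformly to a continuous nondecreasing $\Phi$ with $\Phi(0)=0$. We claim that

$$\Phi(u)+\tfrac12=\max_{v\ge0}\Big\{\Phi(v)-\tfrac12(v-u)^2\Big\},\qquad u\ge0. \tag{3.13}$$

The maximum is attained because $\Phi(v)\le2+v^2/3$. To see that the left side is at least the right, we need only consider $v>u$. For such $v$, apply (3.10), (3.8) and (3.12) to the points $t-vd$ and $t-ud$.

For the reverse inequality, let $y=t-ud$ and $\Xi=(y-N_{\lambda y}/\lambda)/d$, and fix $\delta>0$. Split $V(y)=EB(N_{\lambda y}/\lambda)$ over the events $\{\Xi\le\delta\}$, for $i=0$, and $\{i\delta<\Xi\le(i+1)\delta\}$, for $i\ge1$. By (3.8) and (3.9), the $i$th part is at most

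$$CW(t)\exp\big\{2\Delta_0\big[\Phi_j(u+(i+1)\delta)-(i\delta)^2/2\big]\big\}. \tag{3.14}$$

The parts beyond a fixed large $i$ sum to $o(W(t))$. On the other hand, $V(y)=W(t)\exp\{2\Delta_0[\Phi(u)+\frac12+o(1)]\}$ by (3.12). Comparing exponents and letting $\delta\downarrow0$ proves (3.13).

The right side of (3.13) is a Hopf–Lax operator, and we use its semigroup property (see Evans [9], Section 3.3). Iterating (3.13) $k$ times and optimizing over the intermediate points gives

$$\Phi(u)+\frac k2=\sup_{v\ge0}\Big\{\Phi(v)-\frac{(v-u)^2}{2k}\Big\}.$$

So $\Phi(u)+u^2/(2k)$ is a supremum of affine functions for every $k$, and $\Phi$ is convex. By (3.13), $\Phi(u+1)-\Phi(u)\le1$, so all slopes of $\Phi$ are at most one. A maximizer $v$ in (3.13) for $u=0$ then satisfies

$$\tfrac12=\Phi(v)-\tfrac12v^2\le v-\tfrac12v^2\le\tfrac12.$$

Hence $v=1$ and $\Phi(1)=1$. Convexity and the bound on the slopes force $\Phi(u)=u$.

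Thus $\Phi_j(u)\to u$ along the whole sequence. By (3.12) and monotonicity, $f_j(u)\to u+1$ for $u>0$, and $\limsup f_j(0)\le1$. To bound $f_j(0)=E_t(t-X)/d$ from below, fix $\epsilon\in(0,1)$ and use (3.14) with $u=0$ and $\delta<\epsilon^2/2$. For $i\delta\le1-\epsilon$ the square bracket has a limit below $1/2$. Since $V(t)=W(t)e^{\Delta_0}$, we get $P_t(t-X\le(1-\epsilon)d)\to0$. Also $E_t(X-t)^+\le Ce^{-\Delta_0}\sigma=o(d)$ by (3.9). Hence $f_j(0)\to1$.

By monotonicity, $f_j(u)\to u+1$ uniformly on $[0,2]$. So (3.12) gives $\sigma^2r(t-ud)/d\to1$ uniformly on $[0,2]$. Therefore $s(t)\sim d$, $\omega(t)\to0$ and $K(t)=s^2(t)/\sigma^2\sim2\Delta_0\to\infty$. □

*Proof of Lemma 3.5.* Put $g_j(y)=B(z-\sigma y)/W(z)$ for $y\le z/\sigma$. This function is nondecreasing and vanishes for $y<0$. By (3.9) and Lemma 3.3,

$$e^{-M}y/3\le e^{-M}y\sigma r(z)\le g_j(y)\le Ce^{y^2/3},\qquad 0\le y\le z/\sigma.$$

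Along a subsequence, $g_j$ converges at continuity points to a nondecreasing $g$, which is positive on $(0,\infty)$.

Let $t=z+u\sigma$ and $Y=(z-X)/\sigma$. By (2.3), $\sigma\tilde r(t)=(z/t)(u+E_tY)$. Relative to the law of $(z-N_{\lambda z}/\lambda)/\sigma$, the law of $Y$ under $P_t$ has density proportional to $g_j(y)e^{-\theta y}$, where $\theta=\lambda\sigma\log(t/z)\to u$. We apply the central limit theorem, with uniform integrability supplied by the upper bound in (3.8). Locally uniformly in $u\in\mathbf R$,

$$\sigma\tilde r(z+u\sigma)\to\rho(u):=u+\frac{\int_0^\infty yg(y)e^{-uy-y^2/2}\,dy}{\int_0^\infty g(y)e^{-uy-y^2/2}\,dy}.$$

The function $\rho$ is analytic. The fraction tends to zero as $u\to+\infty$, because $g>0$ on $(0,\infty)$. The sign of $\rho(u)$ is that of

$$\int(y+u)g(y)e^{-(y+u)^2/2}dy=\int e^{-(y+u)^2/2}dg(y)>0.$$

For $u\le0$, consistency lets us replace $\tilde r$ by $r$. □

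Theorem 3.1 is now fully proved. It determines the distributions for which a successful choice of $\lambda_n$ exists.

**Corollary 3.1.** *There exist $\lambda_n$ satisfying (1.2) if and only if $\inf_\lambda J(z,\lambda)\to0$ as $z\to\infty$, a condition that does not involve $G$. If $m(t)/\sqrt t$ is eventually monotone, this condition holds if and only if $F$ is in the Gumbel domain and $m(t)=o(\sqrt t)$.*

*Proof.* Necessity follows from Theorem 3.1 and Lemma 3.1. If the infimum tends to zero, take for $\lambda_n$ a rational near-minimizer of the continuous function $J(Z_{n:n},\cdot)$.

For the last assertion, fix $k$ and put $\lambda=zr^2(z)/k$, which tends to infinity. For large $z$ we have $K(t)\le k=K(z)$ on $[0,z]$. Hence $s(t)\le km(t)$ and $r(t)/\lambda\le km(t)/t$. By self-neglect, $\omega(t)$ and $r(t)/\lambda$ are small for large $t\le z$. For bounded $t$ they are small because $\lambda\to\infty$. So $\limsup_z\inf_\lambda J(z,\lambda)\le1/k$. □

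Thus (1.2) can be achieved for Gompertz lifetimes, but not for lognormal, log-logistic or Pareto lifetimes. An explicit choice that covers many cases is

$$\hat\lambda_n=\frac{\hat L_n^2}{16\,Z_{n:n}\log\hat L_n},\qquad\hat L_n=\max\{e,\,-\log S_n(Z_{n:n}-)\}. \tag{3.15}$$

By (2.4), $\hat L_n=L_n+O_P(1)$, where $L_n=-\log S(Z_{n:n})$.

**Corollary 3.2.** *Let $m$ be regularly varying with index $1-\beta$, where $\beta>0$. Then (1.2) is equivalent to (C.1) and (C.3), and it holds for $\lambda_n=\hat\lambda_n$ whenever $\beta>1/2$. For $S(t)=\exp(-t^\beta)$, (1.2) holds if and only if*

$$\lambda_n/Z_{n:n}^{(\beta-1)^+}\to\infty\quad\text{and}\quad\lambda_n/Z_{n:n}^{2\beta-1}\to0\quad\text{in probability},$$

*which is possible exactly when $\beta>1/2$.*

*Proof.* Under (C.1), $s(t)/t\to0$ uniformly on $(0,Z_{n:n}]$. Continuity and the uniform convergence theorem for regularly varying functions then give (C.2).

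Karamata's theorem gives $-\log S(z)\sim zr(z)/\beta$. With $\lambda_n=\hat\lambda_n$ we therefore have $K(Z_{n:n})\sim16\beta^2\log L_n$ and $\hat\lambda_n=Z_{n:n}^{2\beta-1+o_P(1)}$, whereas $\max_{[0,z]}r=z^{(\beta-1)^++o(1)}$. This verifies (C.3) and, for $\beta>1/2$, (C.1). In the Weibull case, use $m(t)\sim t^{1-\beta}/\beta$. □

We turn to the rate of convergence. For $b\ge1$, let $\mathcal H_b$ be the class of life distributions whose hazard rate $h$ is positive and locally absolutely continuous on $(0,\infty)$, with $0\le th'(t)\le bh(t)$ almost everywhere. It contains the Weibull and gamma distributions with shape parameter in $[1,b+1]$. Put $\epsilon_n=\log\log n/\log n$.

**Theorem 3.2.** *(a) Take $\lambda_n=\hat\lambda_n$. For $F\in\mathcal H_b$ and any $G$ allowed by (A), $D_n=O_P(\log L_n/L_n)$. For every $\alpha\ge0$,*

$$\lim_{y\to\infty}\limsup_{n\to\infty}\ \sup_{F\in\mathcal H_b,\ 1-G\ge S^\alpha}P(D_n>y\epsilon_n)=0.$$

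*(b) Even without censoring, every sequence of estimators $\check m_n$ satisfies*

$$\liminf_{n\to\infty}\ \sup_{F\in\mathcal H_1}P\Big(\sup_{t\le Z_{n:n}}\Big|\frac{\check m_n(t)}{m(t)}-1\Big|\ge\frac{\epsilon_n}5\Big)\ge\frac12.$$

*Proof.* (a) If $1-G\ge S^\alpha$, then $P(Z_1>t)\ge S^{1+\alpha}(t)$. So $L_n\ge(\log n)/(2+\alpha)$ with probability tending to one, uniformly in $F$ and $G$. By Proposition 2.1, it is enough to prove $D=O(\log L/L)$ along any sequence satisfying (2.4) with a single $M$ and $L=-\log S(z)\to\infty$. Here $F\in\mathcal H_b$ may vary along the sequence, and constants may depend on $b$.

For $F\in\mathcal H_b$ we have $hW\le S$. Therefore

$$0\le-m'(t)=1-h(t)m(t)=\frac1{S(t)}\int_t^\infty h'W\le\frac{bm(t)}t.$$

Thus $m$ is nonincreasing, $|m'|\le1$, and $t^bm(t)$ is nondecreasing. Also $|m''(t)|=|h'm+hm'|\le b/t$, since the two terms have opposite signs.

Because $0\le r-h\le b/t$ and $L\le zh(z)\le(b+1)L$, we get $L\le zr(z)\le(b+1)L+b$. By (3.15), and since $\omega(t)\le br(t)/\lambda$,

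$$K(z)\ge16\log L-O(1),\qquad\eta\le br(z)/\lambda=O(\log L/L).$$

The proof of Lemma 3.2 used only (2.4), $J\to0$ and (U). Property (U) holds uniformly here, because $|m'|\le1$. We may therefore use (3.5)–(3.7) with $\delta=1/4$, so that $t_0=z$ and $\tau=O(1/L)$. Keep $S$ modified beyond $z$ as in that proof, and put $\chi=r(X)/r(t)$. It remains to show that

$$|E_t^*\chi-1|\le Cr(t)/\lambda,\qquad0<t\le z. \tag{3.16}$$

Write $\sigma=\sigma(t)$ and $s=s(t)$. On $\{X\le t\}$ we have $\chi\le1$. On $\{X>t\}$ the measure $\chi\,dP_t^*$ is at most the law of $N_{\lambda t}/\lambda$. Indeed, $S(X)\le S(t)$ there, and $EW(N_{\lambda t}/\lambda)\ge W(t)$ by Jensen's inequality. With (3.5), this gives

$$E_t^*\big[(\chi\vee1)|X-t|^i\big]\le C(\sigma+s)^i,\qquad i=1,2.$$

Monotonicity of $m$ and of $t^bm(t)$ gives $|\chi-1|\le b(\chi\vee1)|X-t|/t$. If $s\ge\sigma$, then (3.16) follows, since $s/t=r(t)/\lambda$.

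If $s<\sigma$, then $K(t)<1$. This forces $t\le z/2$, because $K(x)\ge2^{-1-2b}K(z)$ on $[z/2,z]$. Put $\zeta=1-m(X)/m(t)$, so that $\chi-1=\zeta+(\chi-1)\zeta$. Since $|\zeta|\le r(t)|X-t|$,

$$E_t^*|(\chi-1)\zeta|\le Cr(t)\sigma^2/t=Cr(t)/\lambda.$$

Moreover, $|m(x)-m(t)-m'(t)(x-t)|\le C(x-t)^2/t$. For $x\le z$ this is Taylor's formula with $|m''(y)|\le b/y$. For $x>z\ge2t$ it follows from $|m'|\le1$. By (3.6), $|E_t^*(X-t)|\le2s$. Hence $|E_t^*\zeta|\le2bs/t+Cr(t)\sigma^2/t\le Cr(t)/\lambda$, which proves (3.16).

(b) We use Le Cam's two-point method (see [17], Chapter 2). Let $\ell=\log n$ and $u_0=\ell-\log\ell$. Consider the hazard rates

$$h_0\equiv1,\qquad h_1(t)=1+\ell^{-1}\min\{(t-u_0)^+,\log\ell\}.$$

Both define members of $\mathcal H_1$. The Kullback–Leibler divergence between the two samples is

$$n\int e^{-t}(h_1-1-\log h_1)\,dt\le\frac n2\int e^{-t}(h_1-1)^2dt\le\frac{ne^{-u_0}}{\ell^2}=\frac1\ell.$$

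So their total variation distance tends to zero.

Let $t_1=\ell-\frac12\log\ell$. Then $P(Z_{n:n}\ge t_1)\to1$ under $h_0$, and hence under $h_1$. The MRL at $t_1$ equals $1$ under $h_0$, and is at most $1/h_1(t_1)=(1+\epsilon_n/2)^{-1}$ under $h_1$. No number has relative error below $\epsilon_n/5$ for both values. The two probabilities of error therefore sum to at least $1-o(1)$. □

**Remark 3.1.** Accuracy over the whole range requires strong smoothing. If $m$ is self-neglecting, a step from $t$ to $t+m(t)$ multiplies $t$ and $r(t)$ by $1+o(1)$, and multiplies $S(t)$ by $e^{-1}+o(1)$. Since $1/S(Z_{n:n})=O_P(n)$, both $Z_{n:n}$ and $r(Z_{n:n})$ are $o_P(n^\epsilon)$ for every $\epsilon>0$. By (C.3), (1.2) forces $\lambda_n=o_P(n^\epsilon)$. In particular, the choice $\lambda_n=n/Z_{n:n}$ discussed in [3] never satisfies (1.2).

Root-$n$ inference pulls the other way. For complete standard exponential data and nonrandom $\lambda_n\to\infty$, the variable $\tilde m_n(0)$ has variance $O(1/n)$ and mean $1/\{\lambda_n(1-e^{-1/\lambda_n})\}\ge1+1/(2\lambda_n)$. A normal limit centred at $m(0)$ thus needs $\sqrt n/\lambda_n\to0$. A rate condition of this kind should be added to Theorem 3.3 of [3].

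## 4. Concluding remarks

Poisson smoothing acts in the tail as a lag of length $t/(\lambda_nm(t))$. The smooth MRL estimator is consistent over the whole range of the data precisely when the grid is fine relative to $m$, the function $m$ changes little over one lag, and the lag at the largest observation spans many mean residual lives. Censoring enters these conditions only through the position of that observation. Membership of the Gumbel domain, usually a hypothesis in tail estimation, is here a consequence.

The restriction $m(t)=o(\sqrt t)$ belongs to this estimator, and says nothing against methods built on a fitted tail model. The rate in Theorem 3.2, by contrast, cannot be improved by any method over the class considered. That rate is logarithmic, and the constant 16 in (3.15) was chosen for the proof, not tuned for finite samples. Lifetime or censoring distributions with bounded support are not treated here.
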